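# A Short Proof of the Exact Bound for Reconstruction from Insertions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sala, Gabrys, Schoeny, and Dolecek determined the largest number of common supersequences of a given length that two $q$-ary sequences can have, given their lengths and a lower bound on their insertion/deletion distance. Their formula gives the worst-case number of traces needed to reconstruct a codeword sent through an insertion channel. We give a short, self-contained proof of their theorem for every $q\ge 2$, including the case of unequal lengths. When supersequences of all lengths are counted in one power series, a shared first symbol contributes a fixed factor. One short induction then identifies an extremal pair, and the formula follows from a telescoping sum.

## I. Introduction

Suppose that a codeword is sent many times through a channel that inserts $t$ symbols. The outputs are called traces. If the code is $q$-ary, has length $n$, and corrects $\ell-1$ insertions or deletions, how many distinct traces are sure to identify the codeword?

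Sala, Gabrys, Schoeny, and Dolecek [1] showed that, for $q\ge2$ and $1\le \ell\le\min(n,t)$, it is enough to have

$$
1+\sum_{j=\ell}^{t}\sum_{i=0}^{t-j}\binom{2j}{j}\binom{t+j-i}{2j}\binom{n+t}{i}(q-1)^i(-1)^{t+j-i}
\tag{1}
$$

distinct traces, and that some such code requires this many. Their main theorem is a more general formula for two sequences whose lengths may differ. We give a new proof of that theorem in full. The proof derives the formula without needing to know it in advance, and the only binomial identity it uses is the binomial series.

The reconstruction problem is due to Levenshtein [2], [3], who solved the uncoded case $\ell=1$ by sorting supersequences according to their first symbol. The proof in [1], which is the only earlier proof of the general theorem known to us, starts from the same idea. It verifies term by term that the double sum obeys two recursions. It then runs one induction for the upper bound and another for tightness.

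Shorter arguments are known for parts of the result. Alon, Bourla, Graham, He, and Kravitz [4, Theorem 3] prove the sharp bound for *shortest* common supersequences, where the double sum is a single binomial coefficient. Sun and Ge [5, Section 5] and Lin [6, Section 3] bound the number of minimal common supersequences and cover all the others by insertion balls around these. This gives upper bounds, but not the exact maximum in general.

Several of our ingredients come from earlier work. The first-symbol decomposition is Levenshtein's, and it appears as Claim 4 of [1]. Our induction has the same parameters and cases as the one used by Sun and Ge for common subsequences [5, Lemma 2.3]. Up to reversal, our extremal pairs are those in the appendix of [4], and they include the pair used in [1]. The generating function for the supersequences of a single sequence is classical [7, Section I.4]. Our contribution is to compare the generating functions of pairs directly (Lemma 4) and to evaluate the extremal one by telescoping (Lemma 5).

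Section II sets up the problem and proves two elementary claims. Section III proves the theorem and reads off its main special cases. Section IV concludes.

## II. Preliminaries

### A. Problem setup

Fix $q\ge2$. All sequences are over the alphabet $\{0,1,\ldots,q-1\}$, and the empty sequence is allowed. We write $|X|$ for the length of $X$, and $a^r$ for a run of $r$ copies of the symbol $a$. A sequence $W$ *contains* $X$, or is a *supersequence* of $X$, if $X$ can be obtained from $W$ by deleting zero or more symbols. The set of supersequences of $X$ of length $|X|+t$ is denoted by $I_t(X)$.

The edit distance $d_e(X,Y)$ is the least number of insertions and deletions that turn $X$ into $Y$. If $L(X,Y)$ is the length of a longest common subsequence, then

$$
d_e(X,Y)=|X|+|Y|-2L(X,Y).
\tag{2}
$$

Indeed, the symbols of $X$ that survive the edits form a common subsequence, so at least $|X|-L(X,Y)$ deletions and $|Y|-L(X,Y)$ insertions are needed. Passing through a longest common subsequence uses exactly this many.

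For $t\ge k\ge\ell\ge0$ and $n\ge\ell$, the quantity to be determined is

$$
N_q^+(n,t,k,\ell)=\max_{\substack{|X|=n+t-k,\ |Y|=n\\ d_e(X,Y)\ge t-k+2\ell}}|I_k(X)\cap I_t(Y)|.
\tag{3}
$$

A code of length $n$ corrects $\ell-1$ insertions or deletions exactly when its codewords are at pairwise distance at least $2\ell$. The worst-case number of traces needed for such codes is therefore $N_q^+(n,t,t,\ell)+1$.

### B. Notation

The *weight* of a set $S$ of sequences is the formal power series $\sum_{W\in S}z^{|W|+1}$. Let $G(X,Y)$ be the weight of the set of all common supersequences of $X$ and $Y$. Writing $[z^m]$ for the coefficient of $z^m$, we have, for the pairs in (3),

$$
|I_k(X)\cap I_t(Y)|=[z^{n+t+1}]\,G(X,Y).
$$

We put $E_{u,v}=G(0^u,1^v)$. This is the weight of the sequences with at least $u$ zeros and at least $v$ ones.

The sequences with no zeros, and the sequences with no zeros or ones, have respective weights

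$$
\alpha=\frac{z}{1-(q-1)z},\qquad \beta=\frac{z}{1-(q-2)z}=\frac{\alpha}{1+\alpha}.
$$

We write $P\preceq Q$ if each coefficient of $P$ is at most the corresponding coefficient of $Q$. Since $\alpha$ and $\beta$ have non-negative coefficients, multiplying by either preserves $\preceq$. Negative powers of $\alpha$ and $\beta$ are formal Laurent series, and they occur only in identities.

### C. Basic claims

The first claim explains what the powers of $\alpha$ and $\beta$ count.

**Claim 1.** *For $r,u,v\ge0$, the sequences with exactly $r$ zeros have weight $\alpha^{r+1}$, and the sequences with exactly $u$ zeros and exactly $v$ ones have weight $\binom{u+v}{v}\beta^{u+v+1}$. In particular,*

$$
[z^{m+1}]\,\alpha^{m+1-i}=\binom mi(q-1)^i\qquad(0\le i\le m).
\tag{4}
$$

*Proof.* The $r$ zeros cut a sequence $W$ into $r+1$ arbitrary zero-free pieces $W_0,\ldots,W_r$, and $|W|+1=\sum_h(|W_h|+1)$. This gives the weight $\alpha^{r+1}$. Likewise, $u$ zeros and $v$ ones can be ordered in $\binom{u+v}{v}$ ways, and they leave $u+v+1$ pieces free of both symbols. Both sides of (4) count the sequences of length $m$ with exactly $m-i$ zeros. ∎

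The second claim is the first-symbol decomposition, written for all lengths at once.

**Claim 2.** *For all sequences $X,Y$ and distinct symbols $a,b$,*

$$
G(aX,aY)=\alpha\,G(X,Y),
\tag{5}
$$

$$
G(aX,bY)=\beta\,\bigl(G(X,bY)+G(aX,Y)\bigr).
\tag{6}
$$

*Proof.* The sequence $aW$ contains $aX$ if and only if $W$ contains $X$. For a symbol $s\ne a$, the sequence $sW$ contains $aX$ if and only if $W$ contains $aX$. Sorting common supersequences by their first symbol therefore gives

$$
\begin{aligned}
G(aX,aY)&=zG(X,Y)+(q-1)z\,G(aX,aY),\\
G(aX,bY)&=zG(X,bY)+zG(aX,Y)+(q-2)z\,G(aX,bY).
\end{aligned}
$$

Solving for the left-hand sides gives (5) and (6). ∎

## III. The Largest Number of Common Supersequences

We can now state the theorem. Formula (7) is Theorem 5 of [1], with the same hypotheses.

**Theorem 3.** *Let $q\ge2$, $n\ge1$, and $t\ge k\ge\ell\ge0$ be integers with $n\ge\ell$. Then*

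$$
N_q^+(n,t,k,\ell)=\sum_{j=\ell}^{k}\sum_{i=0}^{k-j}\binom{t-k+2j}{j}\binom{t+j-i}{t-k+2j}\binom{n+t}{i}(q-1)^i(-1)^{k+j-i}.
\tag{7}
$$

*For every sequence $Z$ of length $n-\ell$, the maximum is attained by $X=Z0^{t-k+\ell}$ and $Y=Z1^\ell$.*

Setting $k=t$ and adding one gives (1). For an example with unequal lengths, take $q=2$ and $(n,t,k,\ell)=(2,3,2,1)$. The formula gives $3(-4+5)+10=13$, and one extremal pair is $X=000$, $Y=01$. Indeed, 16 binary sequences of length five contain $000$, and all of them except $00000$, $10000$, and $11000$ contain $01$.

We prove the theorem first and then turn to its special cases.

### A. Proof

The proof has two steps. By (5), a shared first symbol contributes the factor $\alpha$ at whatever stage of the recursion it is met. This suggests that nothing is lost by placing all shared symbols at the front, and Lemma 4 confirms it. What remains is a pair of constant runs, which Lemma 5 handles by inclusion–exclusion.

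This order of steps is the source of the saving over [1]. We compare an arbitrary pair with the extremal pair itself, so no recursion has to be verified for the double sum, and tightness is immediate from (5). Working with $L(X,Y)$ also removes the need to track the edit distance, since deleting a symbol cannot increase $L$.

**Lemma 4.** *Let $c,u,v\ge0$. If $|X|=c+u$, $|Y|=c+v$, and $L(X,Y)\le c$, then*

$$
G(X,Y)\preceq\alpha^cE_{u,v}.
$$

*For every $Z$ of length $c$, the pair $(Z0^u,Z1^v)$ satisfies these hypotheses and gives equality.*

*Proof.* We use induction on $|X|+|Y|$. If $v=0$, we drop the requirement of containing $Y$ and apply (5) repeatedly:

$$
G(X,Y)\preceq G(X,X)=\alpha^{c+u}E_{0,0}=\alpha^cG(0^u,0^u)=\alpha^cE_{u,0}.
$$

The case $u=0$ is symmetric. Now let $u,v\ge1$, and write $X=aX'$ and $Y=bY'$.

If $a=b$, then $L(X',Y')\le c-1$, and in particular $c\ge1$. By (5) and the induction hypothesis,

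$$
G(X,Y)=\alpha\,G(X',Y')\preceq\alpha\cdot\alpha^{c-1}E_{u,v}.
$$

If $a\ne b$, then $L(X',Y)$ and $L(X,Y')$ are both at most $c$. By (6) and the induction hypothesis,

$$
G(X,Y)=\beta\bigl(G(X',Y)+G(X,Y')\bigr)\preceq\alpha^c\beta\,(E_{u-1,v}+E_{u,v-1})=\alpha^cE_{u,v},
$$

where the last equality is (6) for the pair $(0^u,1^v)$. This completes the induction.

Finally, $G(Z0^u,Z1^v)=\alpha^cE_{u,v}$ by (5). A common subsequence of this pair with more than $c$ symbols would have to end in both $0$ and $1$, so $L(Z0^u,Z1^v)\le c$. ∎

**Lemma 5.** *For all $u,v\ge0$,*

$$
E_{u,v}-\alpha^{-1}E_{u+1,v+1}=\binom{u+v}{v}\beta^{u+v+1}.
$$

*Proof.* By Claim 1, the right-hand side is the weight of the sequences with exactly $u$ zeros and exactly $v$ ones. By inclusion–exclusion, this weight is also

$$
E_{u,v}-(E_{u,v+1}+E_{u+1,v})+E_{u+1,v+1}.
$$

The sum in parentheses equals $\beta^{-1}E_{u+1,v+1}$ by (6), and $\beta^{-1}-1=\alpha^{-1}$. ∎

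It remains to extract one coefficient.

*Proof of Theorem 3.* Put $\delta=t-k$, and let $F_j=\alpha^{n-j}E_{\delta+j,j}$ for $j\ge0$. By (2), the distance condition in (3) is equivalent to $L(X,Y)\le n-\ell$. Lemma 4, with $(c,u,v)=(n-\ell,\delta+\ell,\ell)$, shows that the stated pairs attain the maximum and that

$$
N_q^+(n,t,k,\ell)=[z^{n+t+1}]\,F_\ell .
$$

The lowest power of $z$ in $F_j$ has exponent $(n-j)+(\delta+2j+1)$. For $j=k+1$ this is $n+t+2$, so $[z^{n+t+1}]F_{k+1}=0$. Telescoping and applying Lemma 5, we obtain

$$
\begin{aligned}
N_q^+(n,t,k,\ell)&=\sum_{j=\ell}^k[z^{n+t+1}]\,(F_j-F_{j+1})\\
&=\sum_{j=\ell}^k\binom{\delta+2j}{j}\,[z^{n+t+1}]\,\alpha^{n-j}\beta^{\delta+2j+1}.
\end{aligned}
\tag{8}
$$

Since $\beta=\alpha/(1+\alpha)$, the binomial series gives

$$
\begin{aligned}
\alpha^{n-j}\beta^{\delta+2j+1}
&=\sum_{r\ge0}(-1)^r\binom{\delta+2j+r}{\delta+2j}\alpha^{n+\delta+j+r+1}\\
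&=\sum_{i\le k-j}(-1)^{k+j-i}\binom{t+j-i}{\delta+2j}\alpha^{n+t+1-i},
\end{aligned}
$$

where we substituted $r=k-j-i$. The coefficient of $z^{n+t+1}$ in $\alpha^{n+t+1-i}$ is zero for $i<0$, since $z$ divides $\alpha$. For $0\le i\le k-j$ it is $\binom{n+t}{i}(q-1)^i$ by (4). Substituting these values into (8) gives (7). ∎

### B. Corollaries

In [1], three special cases are deduced from (7) by means of two further binomial identities. Here they can be read directly from the series. We begin with the size of an insertion ball and Levenshtein's formula.

**Corollary 6 (The cases $\ell=0$ and $\ell=1$).** *For $q\ge2$ and $n\ge1$,*

$$
\begin{aligned}
N_q^+(n,t,t,0)&=\sum_{i=0}^{t}\binom{n+t}{i}(q-1)^i &&(t\ge0),\\
N_q^+(n,t,t,1)&=\sum_{i=0}^{t-1}\binom{n+t}{i}(q-1)^i\bigl(1-(-1)^{t-i}\bigr) &&(t\ge1).
\end{aligned}
$$

*Proof.* Here $\delta=0$. Sorting all sequences by their number of zeros gives $E_{0,0}=\sum_{r\ge0}\alpha^{r+1}$. Together with Lemma 5, this yields

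$$
F_0=\sum_{r\ge0}\alpha^{n+r+1},\qquad F_1=F_0-\alpha^n\beta=\sum_{r\ge0}\bigl(1-(-1)^r\bigr)\alpha^{n+r+1}.
$$

Now apply (4) with $m=n+t$ and $i=t-r$. ∎

For the binary alphabet, the inner sum in (7) is not needed.

**Corollary 7 (Binary case).** *For $n,t,k,\ell$ as in Theorem 3,*

$$
N_2^+(n,t,k,\ell)=\sum_{j=\ell}^k\binom{t-k+2j}{j}\binom{n+k-2j-1}{k-j},
$$

*where $\binom{x}{r}=x(x-1)\cdots(x-r+1)/r!$ also for negative $x$.*

*Proof.* For $q=2$ we have $\alpha=z/(1-z)$ and $\beta=z$. The coefficient in the last line of (8) is then

$$
[z^{k-j}]\,(1-z)^{-(n-j)}=\binom{n+k-2j-1}{k-j}.\qquad ∎
$$

## IV. Conclusion

We have reproved the theorem of Sala, Gabrys, Schoeny, and Dolecek over its whole range of parameters. Its extremal content is the single inequality $G(X,Y)\preceq\alpha^cE_{u,v}$ of Lemma 4, which treats all supersequence lengths together. The proof also accounts for the shape of the formula. The outer sum is a telescoping sum, the factor $\binom{t-k+2j}{j}$ counts orderings of zeros and ones, and the alternating inner sum comes from expanding a power of $\beta=\alpha/(1+\alpha)$.
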